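# The Price of Causality in Variance-Proxy Propagation for Quadratically Stable Linear Systems under Multiplicative Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the choice of the worst-case envelope in sub-Gaussian variance-proxy propagation for linear systems with bounded multiplicative uncertainty and additive noise. For $m\ge2$ vertex matrices in dimension $n\ge2$, with squared spectral norms at most $\beta$ and bounded noise proxies, sequential trace minimization is guaranteed to stay bounded if and only if $\beta<2/(1+\sqrt{\min\{m,n\}})$. We then consider all causal rules, which fix each envelope before later uncertainty sets are revealed, for systems admitting an unknown time-invariant quadratic certificate with a known rate $\beta\in(1/m,1)$. The smallest inflation of the certificate that can be guaranteed uniformly over horizons and dimensions is $\mathrm e^{cD}$, up to factors depending only on $m$ and $\beta$. Here $D$ bounds the log-determinant divergence between an initial guess and the certificate, and $c$ solves $\beta(1+1/c)^{1+c}=(1+1/(mc))^{1+mc}$. A rule that solves one convex problem per step attains this rate. In each fixed dimension, a second rule, which stores all past data, keeps the inflation below a constant without any initial guess. That constant must grow at least exponentially with the dimension.

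## I. Introduction

Stochastic model predictive control handles chance constraints by tightening them with probabilistic reachable sets (PRS), as in Hewing *et al.* [1]. Ao *et al.* [2] obtained such sets under additive sub-Gaussian noise by propagating a matrix variance proxy. Moussa, Ito, and Ishii [3] carried this construction over to bounded multiplicative uncertainty with time-varying support. Each step of their recursion needs an *envelope*, that is, a matrix dominating $A\Sigma_kA^\top$ for all admissible $A$. In their example, the envelope of least trace gives a rapidly growing bound, although every admissible matrix is a strict contraction. This raises the question of how envelopes should be chosen, and of how much must be lost by choosing them one at a time.

The difficulty is that incomparable symmetric matrices have no least upper bound [4]. Gaubert and Stott [5] iterated trace-minimal and volume-minimal upper bounds for switched systems and assessed their accuracy numerically, and Humeniuk *et al.* [6] showed how to compute minimal upper bounds exactly. Blondel and Nesterov [7] bounded the conservatism of the best quadratic certificate for a set of matrices known in advance. For sequentially revealed data, Makarychev *et al.* [8] maintained ellipsoids around a growing set of points, and Bansal *et al.* [9] tracked nested convex sets at an additive movement cost. In these two problems, no dynamics feed the error of one step into the next, whereas the errors of successive envelopes multiply.

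In this paper, we determine the exact contraction threshold below which trace minimization is safe. We then assume that the data admit an unknown time-invariant quadratic certificate with a known rate $\beta$, and add a safeguard that keeps the propagation bounded. For uncertainty sets with $m$ vertices and $\beta>1/m$, the loss of the safeguarded rule matches that of the best causal rule, in the worst case over dimensions and up to a factor depending only on $m$ and $\beta$. We also prove that in fixed dimension the loss can be bounded independently of the conditioning of the certificate, with a constant that is not explicit. The lower bounds concern envelopes that are never revised. They do not restrict methods that recompute the whole propagation when new data arrive.

Our potential function is the one used by Byrd and Nocedal [10] for quasi-Newton methods and by Kulis *et al.* [11] for Bregman projections. The idea of charging losses to the growth of a determinant also appears in [8]. The main new step is Lemma 3, which gives the exact rate of this exchange for $m$ vertices of arbitrary rank.

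Section II formulates the problem. Sections III and IV treat memoryless and safeguarded propagation, and Section V establishes the price of causality. Section VI gives an example, and Section VII closes the paper.

*Notation:* We write $X\preceq Y$ if $Y-X$ is positive semidefinite, $\|\cdot\|$ for the spectral norm, $\lambda_{\max}$ for the largest eigenvalue, and $e_i$ for the standard basis vectors. For $n\times n$ matrices $X,P\succ0$, let
$$
\mathsf D(X,P):=\operatorname{tr}(P^{-1}X)-\log\det(P^{-1}X)-n .
$$
This is the sum of $\nu-1-\log\nu\ge0$ over the eigenvalues $\nu$ of $P^{-1}X$, and it is invariant under changes of state coordinates. We set $1/\infty:=0$.

## II. Preliminaries and Problem Formulation

The system under study is
$$
x_{k+1}=A(\xi_k)x_k+w_k,\qquad x_k\in\mathbb R^n, \tag{1}
$$
where $A(\cdot)$ is continuous and $\xi_k$ takes values in a compact set $\Xi_k$.

### A. Sub-Gaussian propagation

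Write $x\sim\mathcal{SG}(\mu,\Sigma)$ if $\mathbb E[\mathrm e^{h^\top(x-\mu)}]\le \mathrm e^{h^\top\Sigma h/2}$ for all $h$. Suppose that $x_0\sim\mathcal{SG}(\mu_0,\Sigma_0)$, that $w_k\sim\mathcal{SG}(0,\Sigma_w)$, and that $x_k,\xi_k,w_k$ are independent. Suppose also that, for some $a_k>0$ and all $v$, the vector $A(\xi_k)v$ is sub-Gaussian with proxy $a_k\operatorname{cov}(A(\xi_k)v)$. Put
$$
\mu_{k+1}:=\mathbb E[A(\xi_k)]\mu_k,\qquad \mathcal A_k:=A(\Xi_k),\qquad W_k:=a_k\operatorname{cov}(A(\xi_k)\mu_k)+\Sigma_w .
$$
By [3, Proposition 2], every sequence satisfying
$$
\bar\Sigma_k\succeq A\Sigma_kA^\top\quad\forall A\in\mathcal A_k,\qquad \Sigma_{k+1}=\bar\Sigma_k+W_k \tag{2}
$$
gives $x_k\sim\mathcal{SG}(\mu_k,\Sigma_k)$. The Chernoff bound then yields the half-space PRS
$$
\mathbb P\Big\{h^\top(x_k-\mu_k)\le\sqrt{2h^\top\Sigma_kh\,\log(1/\delta)}\Big\}\ge1-\delta. \tag{3}
$$

### B. Causal rules and certificates

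An *instance* consists of $\Sigma_0\succeq0$, nonempty compact sets $\mathcal A_k\subset\mathbb R^{n\times n}$, and matrices $W_k\succeq0$. Since $A\mapsto h^\top A\Sigma_kA^\top h$ is convex, a polytope in (2) can be replaced by its vertices. We therefore say that an instance *has $m$ vertices* if $|\mathcal A_k|\le m$ for all $k$. Throughout, $m\in\{2,3,\dots\}\cup\{\infty\}$, and $m=\infty$ imposes no restriction.

Instances with finite $\mathcal A_k$ and constant $W_k$ are realized by (1) with $\mu_0=0$, Gaussian $x_0$ and $w_k$, and $A(\xi_k)$ uniform on $\mathcal A_k$. All our lower bounds hold on such instances.

**Definition 1 (Causal rule).** *A causal rule selects an envelope $\bar\Sigma_k$ in (2) as a function of $\Sigma_0$ and $(\mathcal A_j,W_j)_{j\le k}$.*

**Definition 2 (Certificate).** *For $\beta\in(0,1)$, a matrix $P\succ0$ is a $\beta$-certificate of an instance if*
$$
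\Sigma_0\preceq P,\qquad APA^\top\preceq\beta P,\qquad W_k\preceq(1-\beta)P\qquad\forall k,\ \forall A\in\mathcal A_k .
$$

A $\beta$-certificate exists exactly when the $W_k$ are bounded and the sets $\mathcal A_k$ share a quadratic Lyapunov function with rate $\beta$. If $P$ were known, the choice $\bar\Sigma_k=\beta P$ would give $\Sigma_k\preceq P$ for all $k$. We specify rules only on data that admit a certificate.

### C. A critical exponent

For $1\le\lambda<m$, define
$$
\phi_m(\lambda):=-\log\lambda-(m-1)\log\frac{m-\lambda}{m-1},\qquad \phi_\infty(\lambda):=\lambda-1-\log\lambda .
$$
These functions vanish at $\lambda=1$, increase strictly in $\lambda$, and are nonincreasing in $m$. Let $E(x):=(1+1/x)^{1+x}$ and $E(\infty):=\mathrm e$.

**Lemma 1.** *For $c>0$,*
$$
\max_{1\le\lambda<m}\lambda\,\mathrm e^{-c\phi_m(\lambda)}=\frac{E(c)}{E(mc)},\qquad\text{attained at }\ \lambda_c:=\frac{1+1/c}{1+1/(mc)}. \tag{4}
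$$
*For $1/m<\beta<1$, the equation $\beta E(c)=E(mc)$ has a unique solution $c=c_m(\beta)>0$. For this $c$,*
$$
\beta\lambda\le \mathrm e^{c\phi_m(\lambda)}\quad\forall\lambda\in[1,m),\qquad \beta\lambda_c=\mathrm e^{c\phi_m(\lambda_c)}\le \mathrm e. \tag{5}
$$
*Moreover, $c_m(\beta)\to c_\infty(\beta)$ as $m\to\infty$.*

*Proof.* The function $\log\lambda-c\phi_m(\lambda)$ is concave and stationary at $\lambda_c$, and substitution gives (4). Since $\phi_m(\lambda_c)>0$, the maximum decreases strictly in $c$. It is continuous, with limits $m$ as $c\downarrow0$ and $1$ as $c\to\infty$. This proves existence and uniqueness, and pointwise convergence of these decreasing functions gives $c_m\to c_\infty$. Finally, (5) follows from (4) and from $\beta\lambda_c=(1+\frac1{mc})^{mc}/(1+\frac1c)^{c}$, where the numerator is read as $\mathrm e$ if $m=\infty$. ∎

Since $\log E(x)=1+\frac1{2x}+O(x^{-2})$, we have $c_m(\beta)\sim\frac{1-1/m}{2(1-\beta)}$ as $\beta\uparrow1$.

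### D. Problem statement (price of causality)

The rule is given $\beta$ and an initial guess $R\succ0$ of the certificate. For $D\ge0$, define the *price of causality*
$$
\Pi_m(\beta,D):=\sup_{n}\ \inf_{\text{causal rules}}\ \sup\ \lambda_{\max}(P^{-1}\Sigma_k).
$$
The inner supremum runs over all $k$, all $m$-vertex instances in dimension $n$, and all their $\beta$-certificates $P$ with $\mathsf D(R,P)\le D$. By a change of coordinates, the value does not depend on $R$. In view of (3), $\sqrt{\Pi_m}$ is the unavoidable worst-case inflation of the half-space margins. Our aim is to determine $\Pi_m$, and to decide whether the dependence on $D$ persists in fixed dimension.

## III. Memoryless Propagation

The *trace rule*, used in [3, Section VI], selects the envelope of least trace. Its worst-case amplification can be computed exactly.

**Theorem 1 (Threshold of the trace rule).** *Let $2\le m,n<\infty$, $q:=\min\{m,n\}$, and $\kappa:=(1+\sqrt q)/2$.*

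1. *On every $m$-vertex instance with $\|A\|^2\le\beta$ for all $A\in\bigcup_k\mathcal A_k$, the trace rule satisfies $\|\Sigma_{k+1}\|\le\beta\kappa\|\Sigma_k\|+\|W_k\|$.*
2. *There are a unit vector $h$ and a set $\mathcal A$ of $q$ matrices with $\|A\|^2=\beta$ such that, for $\mathcal A_k\equiv\mathcal A$, the trace rule satisfies $h^\top\Sigma_{k+1}h=\beta\kappa\,h^\top\Sigma_kh+h^\top W_kh$.*

*Hence the trace rule is bounded on all instances in part 1 with bounded $W_k$ if and only if $\beta\kappa<1$.*

*Proof.* Let $X$ minimize $\operatorname{tr}X$ subject to $X\succeq Q_i$, $i=1,\dots,m$. This problem is strictly feasible. Thus there are multipliers $M_i\succeq0$, common to all minimizers, with $\sum_iM_i=I$ and $(X-Q_i)M_i=0$. (These are the optimality conditions of quantum detection [12].) Summing gives $X=\sum_iQ_iM_i$, so the minimizer is unique.

Suppose $0\preceq Q_i\preceq I$ and put $H_i:=Q_i-I/2$, so that $\|H_i\|\le1/2$. For a unit vector $v$, the Cauchy–Schwarz inequality and $\sum_iv^\top M_iv=1$ give
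$$
v^\top Xv-\tfrac12=\sum_iv^\top H_iM_iv\le\Big(\sum_iv^\top H_iM_iH_iv\Big)^{1/2}\le\tfrac12\Big(\sum_i\|M_i\|\Big)^{1/2}.
$$
Since $\|M_i\|\le\min\{1,\operatorname{tr}M_i\}$, the last sum is at most $q$. Hence $\|X\|\le\kappa$, and part 1 follows by scaling.

For part 2, we work in $\mathbb R^q$ and pad with zeros if $n>q$. Let $h:=q^{-1/2}\sum_ie_i$, choose $\theta\in(0,\pi/4)$ with $\cos2\theta=q^{-1/2}$, and set
$$
G:=\cos\theta\;hh^\top+\frac{\sin\theta}{\sqrt{q-1}}\,(I-hh^\top),\qquad u_i:=\sqrt q\,Ge_i .
$$
Then $G_{ii}=\operatorname{tr}G/q$ and $\|u_i\|^2=\operatorname{tr}G^2=1$. By the Cauchy–Schwarz inequality, $u_iu_i^\top\preceq qG_{ii}G=(\operatorname{tr}G)G$. Any upper bound of all the $u_iu_i^\top$ has $i$th diagonal entry at least $qG_{ii}^2$, and hence trace at least $(\operatorname{tr}G)^2$. So $(\operatorname{tr}G)G$ is the minimizer.

For $\mathcal A:=\{\sqrt\beta\,u_ih^\top\}_{i=1}^q$, the trace rule therefore gives $\bar\Sigma_k=\beta(h^\top\Sigma_kh)(\operatorname{tr}G)G$. It remains to note that
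$$
(\operatorname{tr}G)\,h^\top Gh=\cos\theta\,\big(\cos\theta+\sqrt{q-1}\,\sin\theta\big)=\kappa .\qquad ∎
$$

The remaining lower bounds use a family of ellipsoids that all contain the vectors $e_i$, but are thin in different directions. For $q\ge2$, $\lambda\in[1,q)$, and $s\in\{\pm q^{-1/2}\}^q$, let
$$
P_s:=\Big(\lambda ss^\top+\frac{q-\lambda}{q-1}(I-ss^\top)\Big)^{-1}.
$$

**Lemma 2.** *For all $s$ and $i$,*
$$
e_ie_i^\top\preceq P_s,\qquad I/\lambda\preceq P_s,\qquad \lambda\,s^\top P_ss=1,\qquad \mathsf D(I,P_s)=\phi_q(\lambda).
$$
*If $X\succeq r\,e_ie_i^\top$ for all $i$, then $s^\top Xs\ge r$ for some $s$.*

*Proof.* The diagonal entries of $P_s^{-1}$ equal one, which gives the first relation. The next three follow from its spectral decomposition. The average of $s^\top Xs$ over all $s$ is $\operatorname{tr}X/q\ge r$. ∎

Call a rule *memoryless* if $\bar\Sigma_k=F\big((A\Sigma_kA^\top)_{A\in\mathcal A_k}\big)$ for a fixed map $F$ that is positively homogeneous of degree one. Minimizing a fixed weighted trace or the volume of the envelope gives such a rule.

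**Proposition 1 (Failure of memoryless rules).** *Let $q\ge2$ and $1/q<\beta<1$. Every memoryless rule diverges exponentially on some time-invariant $q$-vertex instance in dimension $q$ that has a $\beta$-certificate.*

*Proof.* Take $\lambda\in(1/\beta,q)$. By Lemma 2, choose $s$ with $s^\top F\big((e_ie_i^\top)_i\big)s\ge1$. Let $\mathcal A_k:=\{\sqrt{\beta\lambda}\,e_is^\top\}_{i=1}^q$, $\Sigma_0:=I/\lambda$, and $W_k:=(1-\beta)I/\lambda$. Then $P_s$ is a $\beta$-certificate, while homogeneity gives $s^\top\Sigma_{k+1}s\ge\beta\lambda\,s^\top\Sigma_ks$. ∎

**Remark 1.** Time-varying certificates would be too strong a benchmark. In the preceding instance, replace $s$ at time $k$ by a maximizer $s_k$ of $s^\top\Sigma_ks$. By Lemma 2, every causal rule then grows at least like $(\beta\lambda)^k$, whereas the noncausal choice $\bar\Sigma_k=\beta P_{s_{k+1}}$ stays bounded.

## IV. Safeguarded Propagation

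We now maintain a guess $X_k$ of the certificate alongside the proxy. The next lemma shows that every loss can be compensated by a definite improvement of this guess.

**Lemma 3 (Exchange lemma).** *Let $\mathcal B\subset\mathbb R^{n\times n}$ be nonempty, with $|\mathcal B|\le m$ or $n\le m$. Suppose that the cone*
$$
\mathcal Y:=\{Y\succeq0:\ B^\top YB\preceq Y\ \ \forall B\in\mathcal B\}
$$
*contains some $Y_0\succ0$. Then, for every $X\succ0$, there are $X'\succ0$ and $\lambda\in[1,m)$ such that*
$$
BXB^\top\preceq\lambda X'\qquad\forall B\in\mathcal B, \tag{6}
$$
$$
\operatorname{tr}(YX')\le\operatorname{tr}(YX)\qquad\forall Y\in\mathcal Y, \tag{7}
$$
$$
\log\det X'\ge\log\det X+\phi_m(\lambda). \tag{8}
$$

*Proof. Case $n\le m$.* Let $Y_\star\succ0$ solve
$$
\min_{Y\in\mathcal Y}\ \operatorname{tr}(YX)-\log\det Y, \tag{9}
$$
and put $X':=Y_\star^{-1}$ and $\lambda:=\lambda_{\max}(Y_\star X)$. The optimality conditions over a cone are (7) and $\operatorname{tr}(Y_\star X)=n$. Since $B^\top Y_\star B\preceq Y_\star$ is equivalent to $BX'B^\top\preceq X'$, the inequality $X\preceq\lambda X'$ gives (6). If $n=1$, then $X'=X$ and $\lambda=1$. Otherwise $1\le\lambda<n$, and the arithmetic–geometric mean inequality for the other eigenvalues of $Y_\star X$ gives $-\log\det(Y_\star X)\ge\phi_n(\lambda)\ge\phi_m(\lambda)$.

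*Case $|\mathcal B|\le m<\infty$.* Write $\mathcal B=\{B_1,\dots,B_m\}$, allowing repetitions, and use the variable $t=1/\lambda$. The function
$$
\phi_m(1/t)=m\log t-(m-1)\log\frac{mt-1}{m-1}
$$
tends to infinity as $t\downarrow1/m$. Its second derivative is positive on $(1/m,1]$, because $mt-1\le(m-1)t$. Hence the set $\Omega$ of pairs $(X',t)$ with $X'\succ0$, $t\in(1/m,1]$, and (8) is closed and convex. Conditions (6) and (7) say that
$$
\big(X-X',\ X'-tB_1XB_1^\top,\ \dots,\ X'-tB_mXB_m^\top\big) \tag{10}
$$
lies in the cone $\mathcal C:=\mathcal Y^*\times\{M\succeq0\}^m$, where $\mathcal Y^*$ is the dual cone of $\mathcal Y$.

Suppose that no point of $\Omega$ has this property. Then the distance from (10) to $\mathcal C$ is bounded away from zero on $\Omega$. Indeed, along a sequence on which it tends to zero, $\operatorname{tr}(Y_0X')$ is bounded, and a limit point would have the property. Strict separation yields $Y\in\mathcal Y$ and $M_i\succeq0$ such that $\sup_\Omega\ell<0$, where
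$$
\ell(X',t):=\operatorname{tr}\big((Y-tT)X\big)-\operatorname{tr}\big((Y-S)X'\big),\qquad S:=\sum_iM_i,\quad T:=\sum_iB_i^\top M_iB_i .
$$
Adding a positive semidefinite matrix to $X'$ preserves $\Omega$, so $Y\succeq S$. Replacing $Y$ by $Y+\varepsilon Y_0$ raises $\ell$ by at most $\varepsilon\operatorname{tr}(Y_0X)$, so we may assume $Y\succ S$. After a change of coordinates, $Y=I$. Then $\|B_i\|\le1$, $S\prec I$, and $T\prec mI$, and
$$
m\log\det(I-T/m)\ge\sum_i\log\det(I-B_i^\top M_iB_i)\ge\sum_i\log\det(I-M_i)\ge\log\det(I-S). \tag{11}
$$
The first inequality is concavity of $\log\det$. The second uses $\det(I-B^\top MB)=\det(I-M^{1/2}BB^\top M^{1/2})$. The third follows by induction from
$$
\det(I-M-N)=\det(I-M)\det\big(I-N^{1/2}(I-M)^{-1}N^{1/2}\big)\le\det(I-M)\det(I-N),
$$
which holds for $M,N\succeq0$ with $M+N\prec I$.

Let $\tau:=\lambda_{\max}(T)$ and $\lambda:=1+(1-1/m)\tau$. Then $\lambda\in[1,m)$ and $\lambda-\tau=1-\tau/m=\frac{m-\lambda}{m-1}>0$. The function
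$$
f(z):=\log(1-z/\lambda)-m\log(1-z/m)
$$
satisfies $f(0)=0$ and $f(\tau)=\phi_m(\lambda)$. On $[0,\tau]$, its derivative $(1-z/m)^{-1}-(\lambda-z)^{-1}$ is nonnegative. Summing $f$ over the eigenvalues of $T$ and using (11), we obtain
$$
\log\det(I-T/\lambda)-\log\det(I-S)\ge\phi_m(\lambda).
$$
With $F:=(I-S)^{-1/2}(I-T/\lambda)^{1/2}$, the pair $(FXF^\top,1/\lambda)$ therefore lies in $\Omega$. But $\ell$ vanishes at this pair, which is a contradiction. ∎

**Remark 2.** In the second case, $(X',1/\lambda)$ is found by solving a convex feasibility problem. If some $Y\succ0$ satisfies $B_i^\top YB_i\prec Y$ for all $i$, semidefinite duality turns (6) and (7) into the linear matrix inequalities
$$
tB_iXB_i^\top\preceq X'\preceq X+\sum_j(B_jZ_jB_j^\top-Z_j),\qquad Z_i\succeq0,\qquad i=1,\dots,m .
$$

The additive term can be absorbed without loss. For $X\succ0$ and $W\succeq0$, choose coordinates in which $X=I$ and $W=\operatorname{diag}(d_j)$. In these coordinates, define $X\vee W:=\operatorname{diag}(\max\{1,d_j\})$. This matrix dominates both $X$ and $W$.

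**Lemma 4.** *If $P\succ0$ and $W\preceq P$, then $\mathsf D(X\vee W,P)\le\mathsf D(X,P)$.*

*Proof.* From $d_je_je_j^\top\preceq P$ we get $d_j(P^{-1})_{jj}\le1$. The difference of the two divergences is therefore
$$
\sum_{d_j>1}\big((d_j-1)(P^{-1})_{jj}-\log d_j\big)\le\sum_{d_j>1}\big(1-1/d_j-\log d_j\big)\le0 .\qquad ∎
$$

The *safeguarded rule* starts from $X_0:=R\vee\Sigma_0$ and $g_0:=1$. At time $k$, it performs three steps.

1. Obtain $(X_k',\lambda_k)$ from Lemma 3 with $X=X_k$ and $\mathcal B=\beta^{-1/2}\mathcal A_k$.
2. Choose any envelope satisfying $\bar\Sigma_k\preceq\beta\lambda_kg_kX_k'$, for example the right-hand side or the one of least trace.
3. Set $X_{k+1}:=X_k'\vee\frac{W_k}{1-\beta}$ and $g_{k+1}:=\beta\lambda_kg_k+1-\beta$.

Besides $\Sigma_k$, the rule stores only one matrix and one scalar.

**Theorem 2 (Safeguarded propagation).** *Let $1/m<\beta<1$ and $c:=c_m(\beta)$, and define*
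$$
\lambda_\circ:=\frac{1+\beta}{2\beta},\qquad b:=\frac{1-\beta}{\mathrm e^{c\phi_m(\lambda_\circ)}-1},\qquad K:=\frac{(2+b)E(c)}{\mathrm e}.
$$
*Consider an instance that has a $\beta$-certificate, and that has $m$ vertices or dimension at most $m$. The safeguarded rule is well defined, and for every $\beta$-certificate $P$,*
$$
\Sigma_k\preceq K\,\mathrm e^{c\,\mathsf D(R,P)}\,P\qquad\forall k. \tag{12}
$$
*If $R$ is itself a $\beta$-certificate, then $\Sigma_k\preceq R$ for all $k$.*

*Proof.* At every step $P^{-1}\in\mathcal Y$, so Lemma 3 applies. If $\Sigma_k\preceq g_kX_k$, then (6) shows that $\beta\lambda_kg_kX_k'$ is an envelope, and Step 3 gives $\Sigma_{k+1}\preceq g_{k+1}X_{k+1}$. By induction, Step 2 is always feasible and $\Sigma_k\preceq g_kX_k$.

Put $\Delta_k:=\sum_{j<k}\phi_m(\lambda_j)$. By (7) and (8), $\mathsf D(X_k',P)\le\mathsf D(X_k,P)-\phi_m(\lambda_k)$. Together with Lemma 4, this gives
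$$
\mathsf D(X_k,P)+\Delta_k\le\mathsf D(R,P). \tag{13}
$$

Next, let $\hat g_k:=\max\{g_k,2\}$, and note that $1<\lambda_\circ<m$. If $\lambda_k\le\lambda_\circ$, then $g_{k+1}\le\frac{1+\beta}2\hat g_k+1-\beta\le\hat g_k$. If $\lambda_k>\lambda_\circ$, then (5) and the definition of $b$ give $g_{k+1}+b\le \mathrm e^{c\phi_m(\lambda_k)}(\hat g_k+b)$. In both cases $\hat g_{k+1}+b\le \mathrm e^{c\phi_m(\lambda_k)}(\hat g_k+b)$, and hence
$$
g_k\le(2+b)\,\mathrm e^{c\Delta_k}.
$$
Finally, $\nu:=\max\{1,\lambda_{\max}(P^{-1}X_k)\}$ satisfies $\phi_\infty(\nu)\le\mathsf D(X_k,P)$. By (4) with $m=\infty$ and by (13),
$$
\nu\le\frac{E(c)}{\mathrm e}\,\mathrm e^{c(\mathsf D(R,P)-\Delta_k)} .
$$
Since $\Sigma_k\preceq g_k\nu P$, this proves (12). For $P=R$, inequality (13) forces $X_k=R$ and $\lambda_k=1$, so $g_k=1$ for all $k$. ∎

For system (1) with $\Sigma_w\succ0$, a natural guess is $R=\Sigma_w/(1-\beta)$. Every certificate then dominates $R$, so $\mathsf D(R,P)\le\log(\det P/\det R)$. Thus, at all times, the margins in (3) are at most $\sqrt K(\det P/\det R)^{c/2}$ times those given by $P$.

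## V. Bounds on the Price of Causality

### A. Arbitrary dimension

The exponent in (12) cannot be improved by any causal rule, even one with unlimited memory and computing power.

**Theorem 3 (Price of causality).** *Let $1/m<\beta<1$, and let $c$ and $K$ be as in Theorem 2. For every $D\ge0$,*
$$
\mathrm e^{cD-1}\le\Pi_m(\beta,D)\le K\,\mathrm e^{cD}.
$$
*If instead $0<\beta<1/m$, then $\sup_D\Pi_m(\beta,D)=(1-\beta)/(1-m\beta)$.*

*Proof.* For $\beta>1/m$, the upper bound is Theorem 2. For $\beta<1/m$, the envelope $\sum_{A\in\mathcal A_k}A\Sigma_kA^\top$ preserves the inequality $\Sigma_k\preceq\frac{1-\beta}{1-m\beta}P$.

For the lower bounds, let $m$ be finite, $\lambda\in(1,m)$, and $N\ge0$. We take $R=I$ on the space $\mathbb R\oplus(\mathbb R^m)^N$ and fix a causal rule. Let $h_0$ be the unit vector of the first summand, and let $e_{j,i}$ be the $i$th basis vector of the $j$th copy of $\mathbb R^m$. Put $h_j:=\sqrt\lambda\,s_j$, where $s_j\in\{\pm m^{-1/2}\}^m$ lies in the $j$th copy and is chosen below. Define
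$$
\Sigma_0:=h_0h_0^\top,\qquad W_k:=\frac{1-\beta}{\lambda}I,\qquad \mathcal A_k:=\{\sqrt\beta\,e_{k+1,i}h_k^\top\}_{i=1}^m\quad(k<N),
$$
and $\mathcal A_k:=\{0\}$ for $k\ge N$. By Lemma 2 with $q=m$, for any choice of signs, $P:=\operatorname{diag}(1,P_{s_1},\dots,P_{s_N})$ is a $\beta$-certificate with
$$
h_k^\top Ph_k=1,\qquad \mathsf D(I,P)=N\phi_m(\lambda).
$$

Let $r_k:=h_k^\top\Sigma_kh_k$, so that $r_0=1$. The envelope must satisfy $\bar\Sigma_k\succeq\beta r_ke_{k+1,i}e_{k+1,i}^\top$ for all $i$. By causality, it depends only on $s_1,\dots,s_k$. Lemma 2 therefore lets us choose $s_{k+1}$ with $s_{k+1}^\top\bar\Sigma_ks_{k+1}\ge\beta r_k$. Consequently,
$$
r_{k+1}\ge\beta\lambda r_k+1-\beta,\qquad \lambda_{\max}(P^{-1}\Sigma_N)\ge r_N\ge(\beta\lambda)^N. \tag{14}
$$
For $\beta>1/m$, take $\lambda=\lambda_c$ and $N=\lfloor D/\phi_m(\lambda_c)\rfloor$. By (5), $r_N\ge \mathrm e^{cD}/(\beta\lambda_c)\ge \mathrm e^{cD-1}$. The case $m=\infty$ follows from $\Pi_\infty\ge\Pi_m$ and $c_m\to c_\infty$. For $\beta<1/m$, let $N\to\infty$ and then $\lambda\uparrow m$ in the recursion in (14). ∎

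For $\lambda=\lambda_c$, the certificate in this proof has condition number at most $1+1/c$. The loss thus occurs on well-conditioned systems, whose dimension grows linearly with $D$.

### B. Fixed dimension

In fixed dimension, $\mathsf D(R,P)$ can still be arbitrarily large, for instance when the certificate is very eccentric. The next result shows that this causes no unbounded loss.

**Theorem 4 (Propagation without an initial guess).** *For every $n$ and $\beta\in(0,1)$, there are a causal rule and a constant $C(n,\beta)<\infty$ such that*
$$
\Sigma_k\preceq C(n,\beta)\,P
$$
*for all $k$, all instances in dimension $n$, and all their $\beta$-certificates $P$. For finite $m$, any constant that a causal rule guarantees on all $m$-vertex instances in dimension $n$ is at least $(m\beta)^{\lfloor(n-1)/m\rfloor}$.*

The Appendix contains the proof. The rule constructed there stores all past uncertainty sets and serves as an existence result.

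## VI. Numerical Illustration

All values in this section are evaluated from the preceding formulas. Take $m=n=2$, $\beta=27/32$, the matrices from part 2 of Theorem 1, $\Sigma_0=I$, and $W_k=\frac5{32}I$. Then $P=I$ is a $\beta$-certificate, so the state has variance proxy $I$ at all times. Nevertheless, $\beta\kappa=27(1+\sqrt2)/64\approx1.0185$. The trace rule gives $h^\top\Sigma_kh\approx20$ at $k=60$ and $h^\top\Sigma_kh\approx361$ at $k=200$.

Since $E(2)/E(1)=27/32$, we have $c=1$ and $K\approx29.5$. The safeguarded rule gives $\Sigma_k\preceq I$ for $R=I$. For the incorrect guess $R=\operatorname{diag}(2,1/2)$, it gives $\Sigma_k\preceq49I$ for all $k$. With the same $m$ and $\beta$, every causal rule loses a factor $(9/8)^N$ on some instance in dimension $2N+1$ whose certificate has condition number $2$.

The example in [3] has $n=3$, eight vertices, and $\beta\approx0.99$. This is well above the threshold $\sqrt3-1\approx0.73$ of Theorem 1, which is consistent with the growth reported there. We do not claim a proof of divergence for that particular example.

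## VII. Conclusion

Sequential trace minimization can diverge on strictly contractive systems, and Theorem 1 locates the threshold. When a time-invariant quadratic certificate with known rate exists, a log-determinant safeguard restores boundedness, and for $\beta>1/m$ it attains the optimal dimension-free exponent among causal rules. In fixed dimension, the dependence on the initial guess can be removed. The growth of the best constant $C(n,\beta)$ remains open: we have shown only that it is finite and at least exponential in $n$.

## Appendix

*Proof of Theorem 4.* The lower bound follows from (14) with $N=\lfloor(n-1)/m\rfloor$ and $\lambda\uparrow m$, after extending $P$ by an identity block on the unused coordinates. We turn to the construction of the rule.

*Step 1: two tools.* The first is a variant of John's theorem [13]. Let $\mathcal Q$ be a nonempty set of positive semidefinite matrices, and let $\mathcal N\subset\mathbb R^{n\times n}$. Suppose that some $P\succ0$ satisfies
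$$
Q\preceq P\quad\forall Q\in\mathcal Q,\qquad BPB^\top\preceq P\quad\forall B\in\mathcal N .
$$
Then there is a matrix $J_{\mathcal N}(\mathcal Q)\succeq0$, depending only on $\mathcal N$ and $\mathcal Q$, that satisfies the same inequalities and
$$
J_{\mathcal N}(\mathcal Q)\preceq nP\ \text{ for every such }P,\qquad h^\top J_\emptyset(\mathcal Q)h\le n\sup_{Q\in\mathcal Q}h^\top Qh\quad\forall h. \tag{15}
$$

To see this, let $\mathcal V$ be the smallest $\mathcal N$-invariant subspace containing the ellipsoids $\{Q^{1/2}v:\|v\|\le1\}$, $Q\in\mathcal Q$. Consider the positive semidefinite quadratic forms on $\mathcal V$ that are at most one on these ellipsoids and do not increase under any $B\in\mathcal N$. They form a closed convex set, which is bounded because the orbits of the ellipsoids span $\mathcal V$. This set contains the restriction of $x^\top P^{-1}x$. For $\mathcal N=\emptyset$, it also contains $(h^\top x)^2/a$ for every $a>\sup_Qh^\top Qh$. Its element $Y_\star$ of largest determinant satisfies $\operatorname{tr}(Y_\star^{-1}Y)\le\dim\mathcal V$, and hence $Y\preceq nY_\star$, for every element $Y$. The matrix $Y_\star^{-1}$, extended by zero on $\mathcal V^\perp$, has the required properties.

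The second tool is the parallel sum [14] of $U,V\succeq0$, given by
$$
h^\top(U:V)h=\min_{y+z=h}\big(y^\top Uy+z^\top Vz\big).
$$
This formula shows that $U:V\preceq U$, $U:V\preceq V$, and $U:U=U/2$. It also gives
$$
FUF^\top\preceq U',\quad FVF^\top\preceq V'\quad\Longrightarrow\quad F(U:V)F^\top\preceq U':V'. \tag{16}
$$

*Step 2: reduction to the noise-free case.* Fix $\gamma\in(1,1/\beta)$ and put $\mathcal B_k:=\beta^{-1/2}\mathcal A_k$. We will construct a causal rule for the data $(\mathcal B_k,0)$ such that
$$
\Sigma_k\preceq C_0\gamma^kP\quad\text{whenever }\Sigma_0\preceq P\text{ and }BPB^\top\preceq P\ \ \forall B\in\textstyle\bigcup_k\mathcal B_k, \tag{17}
$$
where $C_0$ depends only on $n$ and $\gamma$. Given such a rule, run one copy from $\Sigma_0$ at time $0$ and one copy from each $W_j$ at time $j+1$. Multiply each iterate by $\beta^a$, where $a$ is the age of its copy, and add the results. The sum satisfies (2). For every $\beta$-certificate $P$, it is bounded by $C_0\big(1+\frac{1-\beta}{1-\gamma\beta}\big)P$, which proves the theorem.

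*Step 3: the rule on one block.* Divide time into blocks of a length $L$ to be fixed below. Consider one block, number its steps $k=0,\dots,L-1$, and let $\Sigma$ be the proxy at its start. Let $\mathcal N$ be the compact set consisting of $0$ and all matrices from earlier blocks. Define
$$
\sigma(F):=\sup\{|\operatorname{tr}(FG)|:\ G\text{ is }I\text{ or a finite product of elements of }\mathcal N\}.
$$
These products are bounded, so $\sigma$ is a finite seminorm. For each $B\in\mathcal B_k$, choose $B^\circ\in\mathcal N$ minimizing $\sigma(B-B^\circ)$. Put $\mathcal B_k^0:=\mathcal N$ and $\mathcal B_k^1:=\{B-B^\circ:B\in\mathcal B_k\}$.

For the empty word, set $U:=J_{\mathcal N}(\{\Sigma\})$ and $V:=\Sigma$. For $\omega\in\{0,1\}^k$ and $a\in\{0,1\}$, set
$$
U_{\omega0}:=U_\omega,\qquad U_{\omega1}:=J_{\mathcal N}\big(\{FU_\omega F^\top:F\in\mathcal B_k^1\}\big),\qquad V_{\omega a}:=J_\emptyset\big(\{FV_\omega F^\top:F\in\mathcal B_k^a\}\big).
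$$
Let $H_\omega:=U_\omega:V_\omega$. Every $U_\omega$ satisfies $FU_\omega F^\top\preceq U_\omega$ for $F\in\mathcal N$, so (16) gives $FH_\omega F^\top\preceq H_{\omega a}$ for all $F\in\mathcal B_k^a$. With $p:=1/(L+1)$ and $|\omega|$ the number of ones in $\omega$, define
$$
Z_k:=2\sum_{\omega\in\{0,1\}^k}p^{-|\omega|}(1-p)^{-(k-|\omega|)}H_\omega .
$$
Then $Z_0\succeq\Sigma$. For $H\succeq0$,
$$
BHB^\top\preceq\tfrac1{1-p}B^\circ HB^{\circ\top}+\tfrac1p(B-B^\circ)H(B-B^\circ)^\top ,
$$
and therefore $BZ_kB^\top\preceq Z_{k+1}$ for all $B\in\mathcal B_k$. The rule outputs $Z_1,\dots,Z_L$. These are valid envelopes, and $Z_{k+1}$ uses only the data up to step $k$.

*Step 4: bounds on one block.* Fix $P$ as in (17), and write $|F|:=\|P^{-1/2}FP^{1/2}\|$. Suppose $\Sigma\preceq rP$ with $r>0$. Elements of $\mathcal B_k^1$ satisfy $|F|\le2$, so (15) gives $U_\omega\preceq n(4n)^{|\omega|}rP$. The coefficient of $H_\omega$ in $Z_k$ is at most $2\mathrm e(L+1)^{|\omega|}$. Hence, in every block,
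$$
Z_k\preceq C_1rP,\qquad C_1:=2\mathrm en\big(1+4n(L+1)\big)^L. \tag{18}
$$
The words with $|\omega|<n$ contribute at most $2\mathrm en^2(4n(L+1)^2)^{n-1}rP$ to $Z_L$. This factor is polynomial in $L$, so we can fix $L=L(n,\gamma)$ such that it is at most $\gamma^L-1$.

Choose $\eta>0$ with $2\mathrm e(L+2)^Ln^L\eta^2\le1$, and suppose that the block satisfies
$$
|F_{L-1}\cdots F_0|\le\eta\quad\text{whenever }\omega\in\{0,1\}^L,\ |\omega|\ge n,\ F_j\in\mathcal B_j^{\omega_j}. \tag{19}
$$
Iterating the second inequality in (15) gives $V_\omega\preceq n^L\eta^2rP$ for these words. Since $\sum_\omega(L+1)^{|\omega|}=(L+2)^L$, they contribute at most $rP$ in total. Thus (19) implies
$$
Z_L\preceq\gamma^LrP. \tag{20}
$$

*Step 5: blocks close to the past satisfy (19).* Call a block $\varepsilon$*-good* if each of its matrices is within distance $\varepsilon$ of $\mathcal N$ in the norm $|\cdot|$. We claim that, for some $\varepsilon=\varepsilon(n,L,\eta)>0$, every $\varepsilon$-good block satisfies (19). The differences $B-B^\circ$ need not be small, because the rule does not know $P$.

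Take factors $F_j$ as in (19) from an $\varepsilon$-good block. Since $\sigma(\cdot)\le n|\cdot|$, the minimality of $B^\circ$ gives $\sigma(F_j)\le n\varepsilon$ whenever $\omega_j=1$. Each factor is within $\varepsilon$ of a difference of two elements of $\mathcal N$. Hence any product $G$ of $l\ge0$ factors, in any order and with repetitions, is within $l2^{l-1}\varepsilon$ of a signed sum of $2^l$ products of elements of $\mathcal N$. It follows that
$$
|\operatorname{tr}(F_jG)|\le(l+1)2^ln\varepsilon\qquad\text{whenever }\omega_j=1 .
$$

If the claim fails, take counterexamples with $\varepsilon\to0$, each written in coordinates where $P=I$. Along a subsequence, $\omega$ is fixed and the factors converge. Their limits, again denoted by $F_j$, satisfy $F_{L-1}\cdots F_0\ne0$. Let $\mathfrak A$ be the unital algebra that they generate, and let
$$
\mathfrak I:=\{F\in\mathfrak A:\ \operatorname{tr}(FG)=0\ \ \forall G\in\mathfrak A\}.
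$$
This is a two-sided ideal containing every $F_j$ with $\omega_j=1$. Its elements are nilpotent, because all their powers have zero trace. By Levitzki's theorem [15], a semigroup of nilpotent $n\times n$ matrices is simultaneously triangularizable, so any product of $n$ elements of $\mathfrak I$ vanishes. Since $|\omega|\ge n$, the product $F_{L-1}\cdots F_0$ splits into $n$ consecutive pieces belonging to $\mathfrak I$. It is therefore zero, and this contradiction proves the claim.

*Step 6: counting the other blocks.* From each block that is not $\varepsilon$-good, pick a matrix at distance greater than $\varepsilon$ from all matrices of earlier blocks. These matrices are $\varepsilon$-separated in the unit ball of an $n^2$-dimensional normed space. By comparing volumes, there are at most $N_0:=(1+2/\varepsilon)^{n^2}$ of them. Apply (18) to these blocks and to the current incomplete block, and apply (20) to all others. This gives (17) with $C_0=C_1^{N_0+1}$. ∎
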